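# A Short Proof of the Regret Bounds for Adversarially Batched Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao and Wu showed that a stochastic bandit learner whose update times are dictated by the environment can achieve regret $\mathcal O\big(\alpha^2\log(NT)\sum_{i:\Delta_i>0}\Delta_i^{-1}\big)$, where $\alpha$ measures how quickly the batches grow. We give a short, self-contained proof of this theorem. We run ordinary successive elimination, count the pulls whose gap exceeds a threshold, integrate over the threshold, and apply the Cauchy–Schwarz inequality. No batches are merged, classified, or summed over. The same count gives their gap-independent bound, with one logarithmic term removed.

## 1 Introduction

A bandit learner often has to keep acting while the outcomes of its earlier actions are still unknown. In the *adversarially batched* model of Qiao and Wu [QW26], rewards are released in batches whose endpoints the learner cannot choose. Their main theorem states that if each batch is at most $\alpha$ times as long as the history preceding it, then the classical gap-dependent regret bound holds up to a factor of $\mathcal O(\alpha^2)$.

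The difficulty is that $\alpha$ controls the growth of *time*, whereas regret depends on the number of pulls of *each arm*. When many arms are eliminated together, the survivors are pulled much more often, and an individual pull count can grow by a factor far larger than $\alpha$ within one batch. The proof in [QW26] therefore follows the size of the active set from batch to batch.

We avoid this by never bounding an individual pull count. Instead, we bound the regret in terms of the realized pull counts, and then bound those counts in aggregate by the regret itself. This note makes two contributions.

- We prove the gap-dependent theorem of [QW26] at full strength and with explicit constants. The proof covers every batch structure and any number of optimal arms. Its only outside tools are the Hoeffding and Cauchy–Schwarz inequalities.
- We derive the other two stochastic upper bounds of [QW26] from the same lemma, saving factors of $\sqrt{\log N}$ and $\log N$.

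### 1.1 Problem Setup

**Stochastic Bandits.** There are $N\ge2$ arms and $T$ rounds. Arm $i$ yields independent rewards from a distribution on $[0,1]$ with mean $\mu_i$. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $S=\{i:\Delta_i>0\}$ be the set of sub-optimal arms. If arm $i$ is pulled $n_i$ times in total, the regret is
$$\mathrm{Reg}=\sum_{i\in S}\Delta_i n_i .$$

**Adversarial Batches.** The environment fixes integers $0=t_0<t_1<\dots<t_B=T$. Batch $j$ consists of rounds $t_{j-1}+1,\dots,t_j$ and has length $b_j=t_j-t_{j-1}$. Its rewards are *revealed* at the end of round $t_j$. The sequence of arms pulled during a batch may depend only on rewards from earlier batches.

### 1.2 Our Results

**Definition 1** ([QW26])**.** The *hardness metric* of the batch structure is
$$\alpha=\max\Big\{b_1,\ \max_{j\ge2}\frac{b_j}{t_{j-1}}\Big\}\ \ge 1 .$$

Throughout, we write
$$K=\lceil\alpha\rceil+2\le4\alpha,\qquad L=\ln(NT),\qquad H=\sum_{i\in S}\frac1{\Delta_i}.$$
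We assume $S\neq\emptyset$, since otherwise the regret is zero. In particular, $H\ge1$.

The first statement is Theorem 1 of [QW26].

**Theorem 1.** *For every batch structure and every bandit instance, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}]\le\min\{T,\ 72K^2LH+1\}=\mathcal O\Big(\min\Big\{T,\ \alpha^2\log(NT)\sum_{i:\Delta_i>0}\frac1{\Delta_i}\Big\}\Big).$$

The second implies Theorem 2 and Proposition 3 of [QW26], whose proofs carry additional factors of $\sqrt{\log N}$ and $\log N$, respectively.

**Theorem 2.** *Let $\Delta_{\min}=\min_{i\in S}\Delta_i$. The same algorithm satisfies*
$$\mathbb E[\mathrm{Reg}]\le\min\Big\{T,\ \sqrt{72KLNT}+1,\ \frac{36KLN}{\Delta_{\min}}+1\Big\}.$$

The algorithm needs neither $\alpha$ nor advance knowledge of the update times. We do not revisit the lower bounds of [QW26] or their results for non-stochastic losses.

### 1.3 Related Work

**Batched Bandits.** Perchet et al. [PRCS16] and Gao et al. [GHRZ19] studied batches chosen by the learner. Kalkanlı and Özgür [KÖ21] proved an asymptotic guarantee for Thompson sampling under adversarial batches of subexponential growth. The closest work is [QW26], to which the formulation above, the metric $\alpha$, and the rates are due. Their algorithm adds a merging step to that of [GHRZ19], and theirs is the only earlier proof of Theorem 1 that we know of. Appendix A compares the two arguments.

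**Delayed Feedback.** Our algorithm is not new. It is the successive elimination method of Even-Dar, Mannor, and Mansour [EMM06], run on whatever feedback has arrived. Up to the choice of confidence radius, this is the version used by Lancewicki et al. [LSKM21], who bounded its regret in terms of the quantiles of random delays.

**Self-Bounding Arguments.** Bounding the regret by an expression involving the regret itself is a known route to gap-dependent rates. Our last step borrows this idea from the best-of-both-worlds analyses of Wei and Luo [WL18] and Zimmert and Seldin [ZS21]. Writing a sum as an integral over its level sets is also standard. What we add is the counting inequality of Lemma 2, which makes these devices applicable here.

## 2 Stochastic Bandits

At any moment, let $c_i$ be the number of revealed rewards of arm $i$, and let $\hat\mu_i$ be their average. The *confidence interval* of arm $i$ is
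$$I_i=\Big[\hat\mu_i-\sqrt{L/c_i},\ \hat\mu_i+\sqrt{L/c_i}\Big],$$
with $I_i=\mathbb R$ when $c_i=0$.

> **Algorithm 1: Successive Elimination on Revealed Rewards**
>
> Start with all arms active. Repeat the following two steps, stopping as soon as $T$ pulls have been made.
>
> 1. *Sweep.* Pull each active arm once, in order of index.
> 2. *Test.* Eliminate every active arm whose interval lies strictly to the left of the interval of another active arm.

An active arm with the largest left endpoint survives the test, so some arm is always active. A sweep may cross batch boundaries. Since no rewards are revealed in the middle of a batch, the sequence of pulls in each batch is determined when that batch begins, as the model requires.

**A Gap-Dependent Upper Bound.** Draw $T$ rewards for each arm in advance, and let successive pulls of the arm read them in order. Let $\mathcal E^{\mathrm{good}}$ be the event that, for all $i\in[N]$ and $c\in[T]$, the average of the first $c$ rewards of arm $i$ is within $\sqrt{L/c}$ of $\mu_i$.

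Lemma 1 records the usual guarantees of elimination. Lemma 2 is the only place where the batches enter the analysis.

**Lemma 1.** *We have $\Pr[\mathcal E^{\mathrm{good}}]\ge1-1/T$. On $\mathcal E^{\mathrm{good}}$:*

*(a) no optimal arm is ever eliminated;*

*(b) for any $x>0$, a test at which every active arm has at least $16L/x^2$ revealed rewards eliminates all active arms with $\Delta_i>x$.*

**Lemma 2.** *Let $W(x)=\sum_{i:\Delta_i>x}n_i$ be the number of pulls with gap greater than $x$. On $\mathcal E^{\mathrm{good}}$, for every $x\in(0,1)$,*
$$W(x)\le K\sum_{i\in S}\min\Big\{n_i,\ \frac{18L}{x^2}\Big\}.$$

*Proof of Lemma 1.* By Hoeffding's inequality, an average of $c$ independent $[0,1]$-valued variables differs from its mean by more than $\epsilon$ with probability at most $2e^{-2c\epsilon^2}$. A union bound shows that $\mathcal E^{\mathrm{good}}$ fails with probability at most $NT\cdot2e^{-2L}=2/(NT)\le1/T$.

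The revealed rewards of an arm always form an initial segment of its list. So on $\mathcal E^{\mathrm{good}}$ we have $\mu_i\in I_i$ at all times, which gives (a). In (b), each active interval has length at most $x/2$. The interval of an arm with $\Delta_i>x$ thus ends at or before $\mu_i+x/2<\mu^*-x/2$, while that of an optimal arm begins at or after $\mu^*-x/2$. ∎

*Proof of Lemma 2.* If round $u$ lies in batch $j$, then
$$t_j\le(1+\alpha)u. \tag{1}$$
Indeed, $t_1\le\alpha$, and for $j\ge2$ we have $t_j\le(1+\alpha)t_{j-1}$ and $t_{j-1}<u$.

Arm $i$ is pulled exactly in sweeps $1,\dots,n_i$. Hence the number of rounds in the first $r$ sweeps is
$$F(r)=\sum_{i=1}^N\min\{n_i,r\},$$
even if the last sweep is cut short.

Let $p=\lceil16L/x^2\rceil$. Since $2L>1>x^2$, we have $p\le18L/x^2$. Let $s$ be the largest $n_i$ among arms with $\Delta_i>x$, with $s=0$ if there are none. Then $W(x)\le\sum_{i\in S}\min\{n_i,s\}$, so it suffices to prove
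$$\sum_{i\in S}\min\{n_i,s\}\le K\sum_{i\in S}\min\{n_i,p\}. \tag{2}$$
If $s\le Kp$, this holds term by term. We may therefore assume $s-1\ge Kp$.

Some arm with gap greater than $x$ survives the test that follows sweep $s-1$, at the end of round $F(s-1)$. Every arm in that test was pulled $p$ times in the first $F(p)$ rounds. By Lemma 1(b), the batch containing round $F(p)$ cannot yet have been revealed, so (1) gives $F(s-1)<(1+\alpha)F(p)$. Sweep $s$ adds at most $N=F(1)\le F(p)$ rounds, and therefore
$$F(s)\le KF(p).$$
By Lemma 1(a), every optimal arm has $n_i\ge s-1\ge Kp$. It thus contributes at least $Kp$ to the left side and exactly $Kp$ to the right side. Removing the optimal arms from both sides gives (2). ∎

Both theorems now follow from the identities
$$\mathrm{Reg}=\int_0^1W(x)\,dx\qquad\text{and}\qquad\int_0^\infty\min\Big\{n,\frac{a}{x^2}\Big\}\,dx=2\sqrt{an}\quad(a,n\ge0). \tag{3}$$
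The first holds because a pull of arm $i$ is counted in $W(x)$ exactly when $x<\Delta_i$. The second is trivial for $n=0$, and otherwise follows by splitting the integral at $x=\sqrt{a/n}$.

*Proof of Theorem 1.* On $\mathcal E^{\mathrm{good}}$, integrate Lemma 2 using (3) and apply the Cauchy–Schwarz inequality:
$$\mathrm{Reg}\le K\sqrt{72L}\,\sum_{i\in S}\sqrt{n_i}=K\sqrt{72L}\,\sum_{i\in S}\sqrt{\Delta_in_i}\cdot\frac1{\sqrt{\Delta_i}}\le K\sqrt{72L}\,\sqrt{\mathrm{Reg}\cdot H}. \tag{4}$$
Hence $\mathrm{Reg}\le72K^2LH$ on $\mathcal E^{\mathrm{good}}$. The regret never exceeds $T$, so the complement of $\mathcal E^{\mathrm{good}}$ adds at most $1$ to the expectation. ∎

**A Gap-Independent Upper Bound.** Here we keep only the second term of the minimum in Lemma 2.

*Proof of Theorem 2.* Let $M=\sum_{i\in S}n_i$. On $\mathcal E^{\mathrm{good}}$, Lemma 2 gives $W(x)\le\min\{M,\ 18KLN/x^2\}$, so (3) yields
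$$\mathrm{Reg}\le\sqrt{72KLNM}.$$
Clearly $M\le T$. Also, $M=W(x)$ for $0<x<\Delta_{\min}$, and letting $x\uparrow\Delta_{\min}$ shows $M\le18KLN/\Delta_{\min}^2$. Substituting each of these bounds on $M$, and treating the complement of $\mathcal E^{\mathrm{good}}$ as before, proves the theorem. ∎

## References

[EMM06] Eyal Even-Dar, Shie Mannor, and Yishay Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

[GHRZ19] Zijun Gao, Yanjun Han, Zhimei Ren, and Zhengqing Zhou. Batched multi-armed bandits problem. In *NeurIPS*, pages 503–513, 2019.

[KÖ21] Cem Kalkanlı and Ayfer Özgür. Asymptotic performance of Thompson sampling in the batched multi-armed bandits. arXiv:2110.00158, 2021.

[LSKM21] Tal Lancewicki, Shahar Segal, Tomer Koren, and Yishay Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. In *ICML*, 2021. arXiv:2106.02436.

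[PRCS16] Vianney Perchet, Philippe Rigollet, Sylvain Chassang, and Erik Snowberg. Batched bandit problems. *The Annals of Statistics*, 44(2):660–681, 2016.

[QW26] Mingda Qiao and Kerui Wu. Adversarially batched online learning. arXiv:2611.17500, 2026.

[WL18] Chen-Yu Wei and Haipeng Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

[ZS21] Julian Zimmert and Yevgeny Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22(28):1–49, 2021.

## Appendix A: Discussion

**Comparison with the Earlier Proof.** Besides concentration, the proof of Theorem 1 in [QW26] has four components.

1. It merges batches into geometrically growing blocks, verifies that $\alpha$ increases by at most a constant factor, and treats the last block separately.
2. It approximates pull counts by fractional quantities and controls the accumulated rounding error.
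3. It expands both the regret and the target bound as sums over blocks.
4. It divides the blocks into two classes by how fast the active set shrinks, and charges each run of fast-shrinking blocks to an earlier block through a geometric series.

Here the single inequality (1) replaces the first component, and the exact formula for $F$ removes the second. Lemma 2 and the one-line computation (4) replace the last two. The ordering of arms by elimination time and the harmonic sum, which [QW26] use for their other two bounds, are not needed either.

**The Exponent of $\alpha$.** The argument also shows where the three dependences on $\alpha$ come from. Batching is paid for once, by the factor $K$ in Lemma 2. Compared against the horizon $T$, that factor becomes $\sqrt\alpha$. Compared against $\Delta_{\min}$, it remains $\alpha$. Compared against the regret itself, as in (4), it becomes $\alpha^2$.
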